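\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algosection,algo2e,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\fl}{fl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\cnt}[1]{\langle #1\rangle}
\newcommand{\uh}{u_h}
\newcommand{\ul}{u_\ell}

\title{A Short Error Analysis of Unblocked Mixed-Precision\\
Householder QR Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benner, K\"ohler, Liu, and Oktay recently bounded the backward error, the
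residual, and the loss of orthogonality of a Householder QR factorization that
evaluates norms in high precision and everything else in low precision. Their
theorems have explicit constants and hold to all orders of the unit roundoffs.
They assume the standard floating-point model, without overflow or underflow,
and reflectors applied one at a time. We give a short, self-contained proof of
these theorems under the same assumptions, with smaller constants. The proof
compares each computed update with the exact reflection defined by the stored
Householder vector. This reflection depends only on the line spanned by the
vector, so the normalization of the vector needs no analysis. What remains is
one angle estimate, one count of rounding errors, and a geometric sum.
\end{abstract}

\noindent\textbf{Keywords:} Householder reflector, QR factorization, mixed
precision, rounding error analysis

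\medskip
\noindent\textbf{Novelty statement:} The known error bounds for unblocked
mixed-precision Householder QR are derived without forward error bounds for the
normalized Householder vector and its scaling factor. In the absence of
overflow and underflow, they are shown to hold for every nonzero normalizing
scalar.

\section{Introduction}

Householder's method~\cite{Hou58} reduces a matrix $A\in\R^{m\times n}$,
$m\ge n$, to triangular form by $n$ reflections. Its backward stability does not
depend on the conditioning of $A$, which makes it a natural candidate for
low-precision hardware. When two precisions are combined, however, the constants
in the error analysis matter, since they show which operations are worth
performing more accurately.

The stability of the method was established by Wilkinson~\cite{Wil65}. The
standard modern proof is that of Higham~\cite[sect.~19.3]{Hig02}, who obtains a
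columnwise backward error of order $mnu$ for unit roundoff $u$, with an
unspecified constant. That proof first bounds the forward errors in the
Householder vector and its scaling factor. It then expresses one computed update
through a perturbed reflector, and finally estimates a product of perturbed
reflectors. Yang, Fox, and Sanders~\cite{YanFS21} adapted this scheme to several
mixed-precision algorithms, and Connolly and Higham~\cite{ConH23} developed a
probabilistic counterpart.

Recently, Benner, K\"ohler, Liu, and Oktay~\cite{BKLO26} introduced the
algorithm mpWYQR, which uses high precision only for the two norms needed to
build each reflector. Their main results~\cite[Thms.~4.4 and~4.5]{BKLO26} are
explicit bounds for the sequential application of these reflectors. The proof
again follows the three stages above. Much of it is spent on passing errors
through the normalization of the Householder vector, although the error in the
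normalizing scalar eventually cancels~\cite[eq.~(4.17)]{BKLO26}.

In this work we prove both theorems by an argument in which that error never
appears. Between the computed update and the exact one, we place the
\emph{exact reflection defined by the stored vector}. Its distance from the
computed update is found by counting low-precision operations, whatever the
stored vector is. Its distance from the exact reflector is twice the sine of the
angle between two lines, and this angle can be bounded using any convenient
multiple of the stored vector. We choose the multiple that undoes the
normalization.

As in~\cite{BKLO26}, we assume the standard model without overflow or underflow
and apply the reflectors one at a time; blocked WY updates are not covered. With
high and low unit roundoffs $\uh$ and $\ul$, the first-order error per reflector
decreases from $(4m+4)\uh+(4m+25)\ul$ to $(2m+2)\uh+(4m+15)\ul$.

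The tools are classical. Measuring computed transformations against exactly
orthogonal ones, and accumulating the differences by orthogonal invariance, goes
back to Wilkinson~\cite[Chap.~3]{Wil65}. The sine formula is the usual one for
the distance between subspaces~\cite[sect.~2.5]{GolV13}. The treatment of the
sign choice and the componentwise estimate of a rank-one update are as
in~\cite{BKLO26,Hig02}. Our contribution is to combine them so that the forward
error analysis of the normalized reflector becomes unnecessary.

Section~\ref{sec:prelim} fixes the arithmetic model and the algorithm.
Section~\ref{sec:err} contains the proof and compares it with the earlier ones,
and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

We first set up a notation for rounding errors in two precisions and then
specify the computation to be analyzed.

\subsection{Floating-point arithmetic and error analysis}\label{sec:model}

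Let $0<\uh\le\ul<1$. We assume that an arithmetic operation or square root in
precision $u\in\{\uh,\ul\}$ returns the exact result times $1+\delta$ with
$|\delta|\le u$. Conversion to low precision obeys the same rule with $u=\ul$,
and conversion to high precision is exact. Overflow and underflow are excluded,
and input data are stored in low precision. Hats mark computed quantities.

For integers $p,q\ge0$, let $\cnt{p,q}$ stand for any number in the interval
$[a,a^{-1}]$, where $a=(1-\uh)^p(1-\ul)^q$. Different occurrences may have
different values. This is Stewart's error counter~\cite{Ste73}, read as an
interval in the manner of Olver~\cite{Olv78}. A factor $1+\delta$ is a
$\cnt{1,0}$ in high precision and a $\cnt{0,1}$ in low precision. The definition
shows that counts add under multiplication and division, that they are preserved
by square roots and convex combinations, and that they may always be increased.
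Since $1-a\le a^{-1}-1$, we have
\begin{equation}\label{eq:eta}
 |\cnt{p,q}-1|\le\eta_{p,q}:=(1-\uh)^{-p}(1-\ul)^{-q}-1 .
\end{equation}
Each term of an inner product of length at most $m$ undergoes at most $m$
roundings, in any order of summation. Hence
\begin{equation}\label{eq:dot}
 \fl_\ell(x^Ty)=\sum_j x_jy_j\cnt{0,m},\qquad
 \fl_\ell(x^Tx)=x^Tx\,\cnt{0,m},\qquad
 \fl_h(x^Tx)=x^Tx\,\cnt{m,0},
\end{equation}
where the last two identities use a convex combination.

\subsection{Mixed-precision Householder QR}\label{sec:alg}

For $w\ne0$, the matrix $H(w)=I-2ww^T/w^Tw$ is symmetric and orthogonal, and it
is unchanged when $w$ is rescaled. Given $x\ne0$, put
\begin{equation}\label{eq:exact}
 \alpha=-\sign(x_1)\norm{x}_2,\qquad z=x-\alpha e_1,\qquad P=H(z),
\end{equation}
with $\sign(0)=1$. Then $z^Tz=2z^Tx>0$, so $Px=\alpha e_1$. We call $P$ the
exact reflector of $x$.

Let $\wh r(x)$ be the result of computing $\sqrt{x^Tx}$ in high precision and
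converting it to low precision. With the choice $\rho=\wh r(\wh z)$,
Algorithm~\ref{alg:refl} is the construction of~\cite[Alg.~3.1]{BKLO26}. This
choice is nonzero because $|x_1-\wh\alpha|=|x_1|+\wh r(x)>0$. We allow $\rho$ to
be \emph{any} nonzero low-precision number.

\begin{algorithm2e}[ht]
\caption{Reflector construction with normalizing scalar $\rho$}\label{alg:refl}
\KwIn{a nonzero vector $x$}
\KwOut{$\wh\alpha$, $\wh v$, $\wh\beta$}
$\wh\alpha=-\sign(x_1)\,\wh r(x)$\;
$\wh z_1=\fl_\ell(x_1-\wh\alpha)$, and $\wh z_i=x_i$ for $i>1$\;
choose $\rho\ne0$ and set $\wh v_i=\fl_\ell(\wh z_i/\rho)$ for all $i$\;
$\wh\beta=\fl_\ell\bigl(2/\fl_\ell(\wh v^T\wh v)\bigr)$\;
\end{algorithm2e}

The reflector is applied to a vector $b$ entirely in low precision, as
\begin{equation}\label{eq:update}
 \wh y=\fl_\ell\bigl(b-\wh\beta\,\wh v\,(\wh v^Tb)\bigr),
\end{equation}
with the two multiplications after the inner product done in either order.

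To factorize $A\in\R^{m\times n}$, $m\ge n$, we perform $n$ steps on the
augmented matrix $[A\;\;I_m]$. At step $k$, the active column $x$ consists of
entries $k,\dots,m$ of the current computed $k$th column. It is passed to
Algorithm~\ref{alg:refl} and overwritten by $\wh\alpha e_1$. Entries $k,\dots,m$
of every later column are updated by~\eqref{eq:update}. We write
$P_k=\diag(I_{k-1},P)$, where $P$ is the exact reflector of $x$. If $x=0$, the
step is skipped and $P_k=I$. The final matrix is denoted by
$[\wh R\;\;\wh Q^T]$, so $\wh R$ is upper trapezoidal, and we set
\[
 Q=P_1P_2\cdots P_n .
\]
For $\rho=\wh r(\wh z)$, these are the matrices $\wh R$, $\wh Q$, and $Q$
of~\cite[Thms.~4.4 and~4.5]{BKLO26}.

The bounds in those theorems are expressed through the constant
\cite[eq.~(4.14)]{BKLO26}
\[
 \varepsilon_m=2\eta_{0,m+1}+4\eta_{m+1,4}+\eta_{0,1}
 +2(1+\eta_{0,m+1})\eta_{0,m+3}
 =\eta_{0,1}+2\eta_{0,2m+4}+4\eta_{m+1,4},
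\]
where the second form uses $1+\eta_{0,2m+4}=(1+\eta_{0,m+1})(1+\eta_{0,m+3})$.
We prove them with the smaller constant
\begin{equation}\label{eq:omega}
 \omega_m:=\eta_{0,1}+2\eta_{0,2m+4}+2\eta_{m+1,3}\;\le\;\varepsilon_m .
\end{equation}

\section{Error Analysis}\label{sec:err}

We begin with the geometric fact that lets us ignore the length of the stored
vector.

\begin{lemma}\label{lem:angle}
For nonzero real vectors $w,z$ of the same dimension and every $\rho\in\R$,
\[
 \norm{H(w)-H(z)}_2\le 2\,\frac{\norm{z-\rho w}_2}{\norm{z}_2}.
\]
\end{lemma}

\begin{proof}
Let $p=w/\norm{w}_2$, $q=z/\norm{z}_2$, and $M=qq^T-pp^T$, so that
$H(w)-H(z)=2M$. The symmetric matrix $M$ has trace zero and rank at most two, so
its nonzero eigenvalues, if any, are $\pm\norm{M}_2$. Therefore
\[
 \norm{M}_2^2=\tfrac12\trace(M^2)=1-(p^Tq)^2
 =\min_{t\in\R}\norm{q-tp}_2^2
 \le\frac{\norm{z-\rho w}_2^2}{\norm{z}_2^2}.\qedhere
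\]
\end{proof}

The next lemma accounts for every rounding error in one step of the
factorization.

\begin{lemma}\label{lem:step}
Let $x\ne0$ and $b$ be low-precision vectors of the same dimension, at most $m$,
and let $P$ be the exact reflector of $x$. In the model of
Section~\ref{sec:model}, Algorithm~\ref{alg:refl} and the
update~\eqref{eq:update} satisfy, for every choice of $\rho\ne0$,
\[
 \norm{\wh\alpha e_1-Px}_2\le\omega_m\norm{x}_2,\qquad
 \norm{\wh y-Pb}_2\le\omega_m\norm{b}_2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:dot}, followed by one square root and one conversion,
$\wh\alpha=\alpha\cnt{m+1,1}$. Since $Px=\alpha e_1$ and
$\eta_{m+1,1}\le\omega_m$, this gives the first bound.

The numbers $x_1$ and $-\alpha$ do not have opposite signs, so taking a convex
combination gives $x_1-\wh\alpha=z_1\cnt{m+1,1}$. The subtraction and the
division by $\rho$ add two low-precision roundings, while the other entries of
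$z$ are affected only by the division. Thus $\rho\wh v_i=z_i\cnt{m+1,3}$ for all
$i$. In particular $\wh v\ne0$, and Lemma~\ref{lem:angle} yields
\begin{equation}\label{eq:direction}
 \norm{H(\wh v)-P}_2\le2\eta_{m+1,3}.
\end{equation}

Now regard $\wh v$ as given and put $p=\wh v/\norm{\wh v}_2$. There are at most
$m+1$ roundings in $\wh\beta$, at most $m$ in each term of $\wh v^Tb$, two in
the multiplications, and one in the subtraction. By~\eqref{eq:dot},
\[
 \wh y_i=b_i\cnt{0,1}-2p_i\sum_jp_jb_j\cnt{0,2m+4}.
\]
Replacing every counter by $1$ gives the $i$th entry of $H(\wh v)b$. Hence,
by~\eqref{eq:eta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:count}
 \norm{\wh y-H(\wh v)b}_2
 \le\eta_{0,1}\norm{b}_2+2\eta_{0,2m+4}\sum_j|p_jb_j|
 \le(\eta_{0,1}+2\eta_{0,2m+4})\norm{b}_2 .
\end{equation}
The second bound follows from~\eqref{eq:direction} and~\eqref{eq:count} by the
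triangle inequality.
\end{proof}

Summing the errors of the $n$ steps gives the backward error result, for
$\wh R$ and $\wh Q$ at once.

\begin{theorem}\label{thm:backward}
Let $A\in\R^{m\times n}$, $m\ge n$, be factorized as in Section~\ref{sec:alg},
with arbitrary nonzero normalizing scalars, in the model of
Section~\ref{sec:model}. Put $\tau=(1+\omega_m)^n-1$. Then the orthogonal matrix
$Q=P_1\cdots P_n$ satisfies
\[
 Q\wh R=A+\Delta A,\qquad Q\wh Q^T=I+F,
\]
where the columns of $\Delta A$ and $F$ obey
\[
 \norm{\Delta a_j}_2\le\tau\norm{a_j}_2\quad(j=1,\dots,n),\qquad
 \norm{f_i}_2\le\tau\quad(i=1,\dots,m).
\]
\end{theorem}

\begin{proof}
Let $c_0$ be a column of $[A\;\;I_m]$ and $c_k$ its computed value after step
$k$. Then
\begin{equation}\label{eq:onestep}
 \norm{c_k-P_kc_{k-1}}_2\le\omega_m\norm{c_{k-1}}_2 .
\end{equation}
This is trivial for a skipped step. Otherwise, neither the step nor $P_k$
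changes the first $k-1$ entries. The remaining entries are zero in columns
$1,\dots,k-1$, and Lemma~\ref{lem:step} applies to them in column $k$ and in all
later columns.

Set $d_0=c_0$ and $d_k=P_1\cdots P_kc_k$. Since $P_k$ is orthogonal and
$P_k^2=I$, inequality~\eqref{eq:onestep} reads
$\norm{d_k-d_{k-1}}_2\le\omega_m\norm{d_{k-1}}_2$. It follows that
$\norm{d_k}_2\le(1+\omega_m)^k\norm{c_0}_2$ and
\[
 \norm{Qc_n-c_0}_2=\norm{d_n-d_0}_2
 \le\omega_m\sum_{k=0}^{n-1}(1+\omega_m)^k\norm{c_0}_2
 =\tau\norm{c_0}_2 .\qedhere
\]
\end{proof}

The bounds involving the computed orthogonal factor can now be read off.

\begin{theorem}\label{thm:loo}
With the hypotheses and notation of Theorem~\ref{thm:backward},
\begin{align*}
 \norm{\wh Q-Q}_F&\le\sqrt m\,\tau,\\
 \norm{A-\wh Q\wh R}_F&\le\tau\bigl(1+\sqrt m\,(1+\tau)\bigr)\norm{A}_F,\\
 \norm{\wh Q^T\wh Q-I}_F&\le2\sqrt m\,\tau+m\tau^2 .
\end{align*}
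\end{theorem}

\begin{proof}
Theorem~\ref{thm:backward} gives $\wh Q=(I+F^T)Q$, and therefore
\begin{gather*}
 \wh Q-Q=F^TQ,\qquad
 \wh Q\wh R-A=\Delta A+F^T(A+\Delta A),\\
 \wh Q^T\wh Q-I=Q^T(F+F^T+FF^T)Q .
\end{gather*}
Take Frobenius norms and use $\norm{F}_F\le\sqrt m\,\tau$ and
$\norm{\Delta A}_F\le\tau\norm{A}_F$.
\end{proof}

All these bounds increase with $\tau$, and $\tau\le(1+\varepsilon_m)^n-1$
by~\eqref{eq:omega}. Substituting this value for $\tau$ gives exactly the
all-orders bounds of~\cite[Thms.~4.4 and~4.5]{BKLO26}, with the same $Q$ and
with no smallness condition on $m\ul$ or $n\ul$.

For the first-order estimates, put $\nu=(2m+2)\uh+(4m+15)\ul$. Repeated use of
$s+t\le(1+s)(1+t)-1$ for $s,t\ge0$ shows that $\omega_m\le\eta_{2m+2,4m+15}$. If
$n\nu<1$, Bernoulli's inequality then gives
\begin{equation}\label{eq:first}
 \tau\le\frac{n\nu}{1-n\nu}.
\end{equation}
For small $n\nu$, the columnwise relative backward error is thus at most
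$n\nu+O(n^2\nu^2)$, and
\begin{align*}
 \norm{\wh Q-Q}_F&\le n\sqrt m\,\nu+O(n^2\sqrt m\,\nu^2),\\
 \norm{A-\wh Q\wh R}_F&\le(1+\sqrt m)\bigl(n\nu+O(n^2\nu^2)\bigr)\norm{A}_F,\\
 \norm{\wh Q^T\wh Q-I}_F&\le2n\sqrt m\,\nu+O(mn^2\nu^2).
\end{align*}
These imply the first-order estimates in the two theorems of~\cite{BKLO26},
which have $(4m+4)\uh+(4m+25)\ul$ in place of $\nu$.

Compared with the earlier proofs, the saving comes from the choice of
intermediate matrix. In~\cite[Lem.~4.2]{BKLO26} it is
$I-\wh\beta\wh v\wh v^T$, which is in general not orthogonal. Its distance from
$P$ is estimated using the analysis of the second norm in~\cite[Lem.~4.1]{BKLO26}
and componentwise comparisons between three unit vectors. With $H(\wh v)$
instead, Lemma~\ref{lem:angle} replaces all of these comparisons, and the
rounding errors in $\wh\beta$ simply join the count for the update. Likewise,
Higham's proof~\cite[Lems.~19.1--19.3]{Hig02} and its adaptation
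in~\cite[sect.~3.1]{YanFS21} carry forward errors in $\wh v$ and $\wh\beta$ into
the update, convert the result into a perturbation of $P$, and multiply the
perturbed matrices. Here Lemma~\ref{lem:step} is the only statement about
rounding, the accumulation is a scalar sum, and the constants remain explicit.
For a single precision $\uh=\ul=u$, for example, \eqref{eq:first} holds with
$\nu=(6m+17)u$.

The proof also clarifies the role of the second norm. Since $\rho$ is arbitrary,
it may be computed in low precision, or from the identity
$\norm{z}_2^2=2|\alpha||z_1|$, without changing any of the bounds. Its value
still matters for keeping $\wh v^T\wh v$ and the update within the
floating-point range, which the model takes for granted.

\section{Conclusion}\label{sec:concl}

We have reproved the error theorems of~\cite{BKLO26}, under the same assumptions
and with smaller constants, by comparing each computed update with the exact
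reflection defined by the stored vector. Only the direction of that vector
enters the analysis, so the bounds require high precision for just one of the
two norms in each reflector. Like the original bounds, they are worst-case
estimates that are informative only when $mn\ul$ is small. They do not account
for overflow, underflow, or the additional errors of a WY representation.
Obtaining comparably simple explicit bounds for the blocked algorithm is a
natural next step.

\end{document}
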